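# Efficient Improper Prediction for Mixtures of Experts and Multi-Outcome Quantum Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting under the log loss nearly as well as the best mixture of $d$ experts is a basic task in compression and forecasting. Its noncommutative version is online learning of a $d$-dimensional quantum state. The known algorithms with regret at most $\sqrt T$ in the horizon pay a power of $d$, which is exponential in the number of qubits. We show that an improper learner avoids this cost when each round has $K$ possible outcomes. Our algorithm, EQUIP, has regret at most $\sqrt{2(K-1)T\ln d}$. It needs one matrix exponential per round, and linear time in the case of experts. In high dimension the bound is asymptotically exact, including its constant. We also determine the order of the minimax regret for all $T\ge K\ln d$ when $K\le d^{1-\varepsilon}$, and for the squared loss at all horizons. These results answer two questions of Aaronson et al. (2018): the one on the squared loss and, for log-loss regret, the one on measurements with many outcomes. As further applications, we obtain a square-root Holevo bound for adaptive measurements and nearly exact bounds for prediction on the Hilbert ball.

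## 1 Introduction

Combining probabilistic forecasts is a classical problem in sequential prediction. In each round, $d$ experts announce distributions over an alphabet of $K$ letters. The learner announces its own distribution, observes a letter, and pays the log loss. Its *regret* after $T$ rounds is its excess loss over the best fixed convex combination of the experts. Replacing convex combinations by $d\times d$ density matrices, and the experts' advice by a $K$-outcome measurement, gives online learning of quantum states. For $n$ qubits we have $d=2^n$, so the dependence on $d$ is the main concern.

Aaronson et al. (2018) introduced the quantum problem. They proved a regret bound of $O(\sqrt{T\ln d})$ for two-outcome measurements and convex Lipschitz losses. Among their open problems, they asked for the optimal regret under losses other than the absolute loss, naming the squared loss, and for the tight generalization to measurements with more outcomes. Gong and Aaronson (2023) treat $K$ outcomes with error measured in total variation. Bansal and Liu (2026) show that $\sqrt{T\ln d}$ is optimal over the class of all Lipschitz losses. Their hard instances use the absolute loss, so they give no lower bound for the squared loss itself.

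When a measurement returns a single outcome, the natural loss is the negative log-likelihood, which is not Lipschitz. Here the known guarantees are much weaker. Soft-Bayes (Orseau et al., 2017) and its quantum version (Lin et al., 2021) have regret $O(\sqrt{dT\ln d})$. Regret logarithmic in $T$ costs a factor $d$ for experts (Cover, 1991) and $d^2$ for states (Zimmert et al., 2022; Tseng et al., 2025). The factor $d^2$ is necessary at long horizons (Li and Tseng, 2026; Senge, 2026). All of these upper bounds are vacuous until $T$ is exponential in the number of qubits.

These algorithms allow any number of outcomes, but they are *proper*: they choose a state before seeing the measurement. Every proper learner has linear regret for $T\le d/2$, even when $K=2$ (Section 2). The usual remedy is to clip probabilities away from zero. For experts, Orseau et al. (2017) observe that clipping gives regret of order $T^{3/4}$ with exponentiated gradient. Combining it with their data-dependent bound gives $T^{2/3}$.

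| Algorithm | Regret | Time per round (experts / states) |
|---|---|---|
| Soft-Bayes, Q-Soft-Bayes | $O(\sqrt{dT\ln d})$ | $Kd$ / $d^3+Kd^2$ |
| Soft-Bayes with clipping (experts) | $O((K\ln d)^{1/3}T^{2/3})$ | $Kd$ |
| Universal portfolios (experts) | $O(d\ln T)$ | polynomial |
| VB-FTRL (states) | $O(d^2\ln(d+T))$ | polynomial |
| EQUIP (this paper) | $\sqrt{2(K-1)T\ln d}$ | $Kd$ / $d^3+Kd^2$ |

*Table 1: Log-loss regret and order of running time. Times include writing down the predicted distribution.*

In this paper we obtain regret $\sqrt T$ together with a logarithmic dependence on $d$. Our algorithm, EQUIP (EQUalized Improper Prediction), is asymptotically minimax when $T\to\infty$ and $KT=d^{o(1)}$. This covers polynomially many measurements, each with polynomially many outcomes, on $n$ qubits. The matching lower bound uses only classical experts.

The design follows the FOLKLORE algorithm of Agarwal, Kale and Zimmert (2021) for multiclass logistic regression. They observe that, once the input is known, the instantaneous regret of Follow-The-Regularized-Leader (FTRL) has only $K$ possible values. An improper correction, computed in closed form, can therefore make it independent of the label. We apply this principle to FTRL with the von Neumann entropy. Here the obstacle is that an unlikely outcome has a very large gradient. Equalization spreads this cost over all outcomes, and only the factor $K-1$ remains.

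We also show that the rate changes at $KT\approx d^4$, and we determine it on both sides. The lower bound uses nested random subspaces, and the same construction settles the squared loss. Section 4 contains this and two other applications.

Several ingredients have precedents.

- Normalizing over the possible next outcomes goes back to Shtarkov (1987). Kotłowski et al. (2010) use a related out-of-model correction for exponential families.
- For projective measurements our update coincides with that of Soft-Bayes, although our prediction does not.
- Freund and Schapire (1999) prove bounds for linear losses in terms of the binary relative entropy, and match them with random experts.
- Running mirror descent from every point of a relative entropy net is an idea of Dadush et al. (2022).
- The scale $d^4$ appears in two-outcome tomography (Lowe and Nayak, 2022). Gerchinovitz and Yu (2014) find a similar transition, at $T\approx d^2$, for classical regression on $\ell_1$ balls.
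- Jia et al. (2025) give general nonconstructive bounds on log-loss regret, up to logarithmic factors, in terms of a square-root entropy.

## 2 Problem setting and notation

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *state* is a positive semidefinite $d\times d$ complex matrix of trace one. The relative entropy of two states is $S(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$, and $S(\rho\|I/d)\le\ln d$. The binary relative entropy is $\mathrm{kl}(u\|p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}$. A *measurement* is a tuple $(E_1,\dots,E_K)$ of positive semidefinite matrices with sum $I$. Throughout, $d,K\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

**Online prediction of measurement outcomes.** In round $t=1,\dots,T$, nature reveals a measurement $(E_{t,y})_{y\in[K]}$. The learner chooses a distribution $q_t$ on $[K]$, and nature then reveals any outcome $y_t$. The regret against a state $\rho$ is
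$$\mathrm{Regret}(\rho)=\sum_{t=1}^T\ln\frac{\operatorname{Tr}(\rho E_{t,y_t})}{q_t(y_t)}.$$
If a numerator vanishes, the regret is $-\infty$. In upper bounds we may therefore assume $E_{t,y_t}\ne0$.

Let $\mathcal R(d,K,T)$ be the minimax value of $\sup_\rho\mathrm{Regret}(\rho)$. Let $\mathcal R_{\rm diag}(d,K,T)$ be its value when all measurements are diagonal. The diagonal game is exactly the experts problem: $(E_{t,y})_{ii}$ is the probability that expert $i$ gives to $y$, and $\rho_{ii}$ is that expert's weight.

A learner is *proper* if $q_t(y)=\operatorname{Tr}(\rho_tE_{t,y})$ for a state $\rho_t$ chosen before the measurement is revealed. Such a learner can be forced to have regret $T\ln(d/T)$ with $K=2$. Nature picks $i_t$ with $(\rho_t)_{i_ti_t}\le1/d$, takes $E_{t,1}$ to be the projector onto coordinate $i_t$, and sets $y_t=1$. The uniform mixture of the chosen coordinates gives probability at least $1/T$ to every observed outcome.

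## 3 Main result

EQUIP runs matrix multiplicative weights with a separate step size for each possible outcome. It predicts each outcome with probability inversely proportional to the step that the outcome would cause.

> **Algorithm 1: EQUIP**
>
> **Input:** $\gamma>0$ and a positive definite state $\rho_1$. Set $H_1=\ln\rho_1$.
>
> For $t=1,\dots,T$:
> 1. Set $\rho_t=e^{H_t}/\operatorname{Tr}e^{H_t}$ and receive the measurement $(E_{t,y})_y$.
> 2. For each $y$, set $p_t(y)=\operatorname{Tr}(\rho_tE_{t,y})$ and $\theta_t(y)=\ln\big(1+\gamma/p_t(y)\big)$.
> 3. Predict $q_t(y)=\dfrac1{Z_t\,\theta_t(y)}$, where $Z_t=\sum_y1/\theta_t(y)$ and $1/\infty=0$.
> 4. Receive $y_t$ and set $H_{t+1}=H_t+\theta_t(y_t)E_{t,y_t}$.

A round needs one eigendecomposition and $O(d^3+Kd^2)$ further operations. In the diagonal case it needs $O(Kd)$ operations, which is the size of the input.

For $\delta\ge0$, define
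$$u(\delta)=\max\{u\in[1/K,1]:\ T\,\mathrm{kl}(u\|1/K)\le\delta\},\qquad F(\delta)=T\ln\big(K\,u(\delta)\big).$$
The following properties are proved in Appendix B.

**Lemma 1.** *The function $F$ is concave, $F(0)=0$, and $F(\delta)\le\sqrt{2(K-1)T\delta}$. The ratio of the two sides tends to $1$ as $K\delta/T\to0$.*

**Theorem 2.** *For every sequence of measurements and outcomes, and every state $\rho$, Algorithm 1 satisfies*
$$\mathrm{Regret}(\rho)\le T\ln\frac{K\big(\ln(1+\gamma)+S(\rho\|\rho_1)/T\big)}{\ln(1+K\gamma)}.\tag{1}$$
*Given $\delta>0$, let $u=u(\delta)$ and $\gamma=\frac{Ku-1}{K(1-u)}$. Then $\mathrm{Regret}(\rho)\le F(\delta)$ whenever $S(\rho\|\rho_1)\le\delta$. In particular, with $\rho_1=I/d$ and $\delta=\ln d$,*
$$\sup_\rho\mathrm{Regret}(\rho)\le F(\ln d)\le\sqrt{2(K-1)T\ln d}.$$

If $u=1$, we read $\gamma=\infty$ as the uniform prediction, whose regret is at most $T\ln K=F(\delta)$.

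The next theorem shows that the bound is sharp in high dimension. Its proof is in Appendix B.

**Theorem 3.** *For all $d,K,T$,*
$$\Big(1-\frac{5\ln(2KT)}{\ln d}\Big)F(\ln d)-1\ \le\ \mathcal R_{\rm diag}(d,K,T)\ \le\ \mathcal R(d,K,T)\ \le\ F(\ln d).$$
*If $\ln(KT)=o(\ln d)$ and $K\ln d=o(T)$, both minimax values are $(1+o(1))\sqrt{2(K-1)T\ln d}$.*

To describe longer horizons, let
$$\Psi(d,K,T)=\begin{cases}\sqrt{KT\,\ln\dfrac{e\,d^4}{KT}}&\text{if }KT\le d^4,\\[3mm] d^2\ln\dfrac{eKT}{d^4}&\text{if }KT\ge d^4.\end{cases}$$

**Theorem 4.** *For all $d,K,T$ we have $\mathcal R(d,K,T)\le C\,\Psi(d,K,T)$. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that $\mathcal R(d,K,T)\ge c_\varepsilon\Psi(d,K,T)$ whenever $K\le d^{1-\varepsilon}$ and $T\ge K\ln d$.*

The proof is in Appendix C. Its upper bound aggregates exponentially many copies of EQUIP. Under the conditions of the lower bound, a single copy already has the optimal order when $KT\le d^{4-\varepsilon}$.

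### 3.1 Analysis

We start from the standard potential bound for matrix multiplicative weights (Tsuda et al., 2005). Appendix B includes its short proof.

**Lemma 5.** *Let $G_1,\dots,G_T$ be Hermitian. Set $H_1=\ln\rho_1$, $H_{t+1}=H_t+G_t$ and $\rho_t=e^{H_t}/\operatorname{Tr}e^{H_t}$. For every state $\rho$,*
$$\sum_t\operatorname{Tr}(\rho G_t)\le S(\rho\|\rho_1)+\sum_t\ln\operatorname{Tr}(\rho_te^{G_t}).$$

This gives a decomposition of the regret in which the step sizes and predictions are still free.

**Lemma 6.** *Run Algorithm 1 with arbitrary step sizes $\theta_t(y)>0$ and arbitrary predictions $q_t$. For every $\eta>0$ and every state $\rho$,*
$$\mathrm{Regret}(\rho)\le\frac{S(\rho\|\rho_1)}\eta+\sum_tr_t(y_t),$$
*where the instantaneous regret is*
$$r_t(y)=\frac1\eta\ln\Big(1+p_t(y)\big(e^{\theta_t(y)}-1\big)\Big)+\ln\frac{\eta}{\theta_t(y)\,q_t(y)}-1.$$

*Proof.* Write $\theta=\theta_t(y_t)$, $E=E_{t,y_t}$ and $G_t=\theta E$. The inequality $\ln x\le x-1$ at $x=\operatorname{Tr}(\rho G_t)/\eta$ gives
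$$\ln\operatorname{Tr}(\rho E)\le\frac{\operatorname{Tr}(\rho G_t)}\eta-1+\ln\frac\eta\theta.$$
The spectrum of $E$ lies in $[0,1]$, so convexity of the exponential gives $e^{\theta E}\preceq I+(e^\theta-1)E$. Hence $\operatorname{Tr}(\rho_te^{G_t})\le1+p_t(y_t)(e^\theta-1)$. Subtract $\ln q_t(y_t)$ from the display, sum over $t$, and apply Lemma 5. ∎

The learner can evaluate all $K$ values of $r_t$ before it predicts. For fixed step sizes, we could minimize $\max_yr_t(y)$ by choosing $q_t$ so that these values agree. Algorithm 1 does this one term at a time. Step 2 makes the first term independent of $y$, and step 3 does the same for the second. What remains is to bound the normalizer.

**Lemma 7.** *With the choices in Algorithm 1, every $y$ with $E_{t,y}\ne0$ satisfies*
$$r_t(y)=\frac{\ln(1+\gamma)}\eta+\ln(\eta Z_t)-1.$$
*Moreover, $Z_t\le K/\ln(1+K\gamma)$.*

*Proof.* The identity follows by substitution. For the bound, let $h(p)=1/\ln(1+\gamma/p)$, with $h(0)=0$. Then
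$$h(p)=\frac1\gamma\int_0^1p^{1-s}(p+\gamma)^s\,ds.$$
Weighted geometric means are concave, so $h$ is concave. Since $\sum_yp_t(y)=1$, Jensen's inequality gives $Z_t=\sum_yh(p_t(y))\le K\,h(1/K)$. ∎

*Proof of Theorem 2.* Lemmas 6 and 7 give
$$\mathrm{Regret}(\rho)\le\frac{S(\rho\|\rho_1)+T\ln(1+\gamma)}\eta-T+T\ln\frac{K\eta}{\ln(1+K\gamma)}.$$
The algorithm does not depend on $\eta$, so we may take $\eta=\ln(1+\gamma)+S(\rho\|\rho_1)/T$. The first two terms cancel, which proves (1).

Now let $u=u(\delta)<1$ and take the stated $\gamma$. Then $1+\gamma=\frac{K-1}{K(1-u)}$ and $1+K\gamma=\frac{u(K-1)}{1-u}$. Therefore
$$\delta/T=\mathrm{kl}(u\|1/K)=u\ln(1+K\gamma)-\ln(1+\gamma).$$
So the right side of (1), with $\delta$ in place of $S(\rho\|\rho_1)$, equals $T\ln(Ku)=F(\delta)$. The last claim follows from Lemma 1. ∎

**Remark 8.** Suppose that $\sum_y\|E_{t,y}\|\le\kappa$ in every round, for a known $\kappa>1$. This always holds with $\kappa=\min\{K,d\}$. Discard the outcomes with $E_{t,y}=0$, put $a_y=\|E_{t,y}\|$, and use the steps $\theta_t(y)=a_y^{-1}\ln(1+\gamma a_y/p_t(y))$. Applying the convexity bound to $E_{t,y}/a_y$ again gives $\operatorname{Tr}(\rho_te^{G_t})\le1+\gamma$. Concavity and $h(0)=0$ give
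$$Z_t=\sum_ya_y\,h(p_t(y)/a_y)\le\kappa\,h(1/\kappa).$$
Thus Theorem 2 holds with $\kappa$ in place of $K$.

## 4 Applications

### 4.1 The squared loss

In the squared-loss problem of Aaronson et al. (2018), nature reveals $0\preceq E_t\preceq I$, the learner predicts $z_t\in[0,1]$, and nature reveals $b_t\in[0,1]$. The regret is
$$\sum_t(z_t-b_t)^2-\min_\rho\sum_t\big(\operatorname{Tr}(\rho E_t)-b_t\big)^2.$$
They left a gap between $\Omega(\ln d)$ and $O(\sqrt{T\ln d})$.

**Theorem 9.** *For all $d,T\ge2$, the minimax regret under the squared loss is $\Theta(\min\{T,\Psi(d,2,T)\})$. A proper learner attains the upper bound, and the lower bound holds for all learners.*

Thus $\sqrt{T\ln d}$ is the right order for $\ln d\le T\le d^{4-\varepsilon}$. The rate is $\sqrt T$ at $T=d^4$, and it grows logarithmically after that. Appendix C proves this theorem together with Theorem 4.

### 4.2 Information gained by adaptive measurements

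Let $X$ be a random variable with finitely many values, encoded in a state $\rho_X$. Let $\bar\rho=\mathbb E\rho_X$, and let $\chi=\mathbb E\,S(\rho_X\|\bar\rho)$ be the Holevo information. Holevo's bound says that $T$ copies of $\rho_X$ reveal at most $T\chi$ nats about $X$. When the copies are measured one at a time, the growth is at most a square root.

**Corollary 10.** *Suppose that $T$ copies of $\rho_X$ are measured one at a time, using adaptively chosen $K$-outcome measurements. Then the outcomes satisfy*
$$I(X;y_1,\dots,y_T)\le\sqrt{2(\min\{K,d\}-1)\,T\chi}.$$

*Proof.* Assume $\chi>0$. By conditioning on its random seed, we may take the protocol to be deterministic. Restrict all operators to the support of $\bar\rho$. Run the algorithm of Remark 8 with $\rho_1=\bar\rho$, $\delta=\chi$ and $\kappa=\min\{K,d\}$.

The predictions define a distribution $Q=\prod_tq_t$ on outcome sequences, which does not depend on $X$. If $P_X$ is the true law of the outcomes given $X$, then
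$$I(X;y_1,\dots,y_T)\le\mathbb E\,\mathrm{KL}(P_X\|Q)=\mathbb E\,\mathrm{Regret}(\rho_X).$$
The right side of (1) is concave in $S(\rho\|\rho_1)$. By Jensen's inequality the expected regret is at most $F(\chi)$, with $\kappa$ in place of $K$. (If $u(\chi)=1$, let $\gamma\to\infty$.) Lemma 1 completes the proof. ∎

Lower bounds for adaptive tomography have been proved by analyzing specially constructed priors (Chen et al., 2023; Keskin et al., 2026). Corollary 10 holds for every ensemble.

### 4.3 Prediction on the Hilbert ball

Rakhlin and Sridharan (2015) study the experts that give probability $(1+y\langle w,x_t\rangle)/2$ to $y\in\{\pm1\}$. Here $w$ and $x_t$ lie in the unit ball of a real Hilbert space. The minimax regret is known to be $\tilde\Theta(\sqrt T)$; see also Jia et al. (2025). We locate it within a factor of about $1.18$.

**Corollary 11.** *In dimension at least $T$, the minimax regret lies between $\sqrt T-\frac12$ and $\sqrt{2T\ln2}$. The upper bound holds in every dimension and needs $O(1)$ vector operations per round.*

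*Proof.* Fix the sequence, choose orthonormal coordinates on the span of the $x_t$, and project $w$ onto that span. Let $\Gamma_i$ be anticommuting traceless Hermitian unitaries, of some dimension $d$, and put $\Gamma(x)=\sum_ix_i\Gamma_i$. Then $\Gamma(x)^2=\|x\|^2I$.

The state $\rho_w=(I+\Gamma(w))/d$ and the measurement $E_{t,y}=(I+y\Gamma(x_t))/2$ reproduce expert $w$. Since $\rho_w\preceq2I/d$, we have $S(\rho_w\|I/d)\le\ln2$. Theorem 2 with $\delta=\ln2$ and Lemma 1 give the upper bound.

The iterates are the states $\rho_{w_t}$, where
$$w_t=\tanh(\|v_t\|)\frac{v_t}{\|v_t\|},\qquad v_t=\frac12\sum_{s<t}\theta_s(y_s)\,y_sx_s,$$
with $w_t=0$ if $v_t=0$. So the algorithm needs neither the matrices nor the coordinates.

For the lower bound, nature plays orthonormal $x_t$ and always picks an outcome with $q_t(y_t)\le1/2$. The regret against $w=T^{-1/2}\sum_ty_tx_t$ is at least $T\ln(1+T^{-1/2})\ge\sqrt T-\frac12$. ∎

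## 5 Conclusion and future work

Equalizing the instantaneous regret over $K$ outcomes replaces the factor $d$ in the Soft-Bayes bound by $K-1$, at the same order of running time. In high dimension the resulting algorithm is asymptotically minimax, both for mixtures of experts and for quantum states.

We leave two questions open. For $K\le d$ with $K=d^{1-o(1)}$, the bounds of Appendix C can differ by a factor of order $\sqrt{\ln d}$. Also, our optimal algorithm for $KT$ near $d^4$ is not efficient, and it would be useful to attain $\Psi$ there with one matrix exponential per round.

## Appendix A. Preliminaries

We use the following standard facts. Spaces of Hermitian matrices carry the Frobenius inner product.

**(P1)** For Hermitian $H,G$ and a state $\rho$, the Gibbs and Golden–Thompson inequalities state that
$$\operatorname{Tr}(\rho H)-\operatorname{Tr}(\rho\ln\rho)\le\ln\operatorname{Tr}e^H,\qquad\operatorname{Tr}e^{H+G}\le\operatorname{Tr}(e^He^G).$$
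By operator monotonicity of the logarithm, $\rho\preceq a\sigma$ implies $S(\rho\|\sigma)\le\ln a$.

**(P2)** There is an absolute constant $c_0$ such that a standard Gaussian Hermitian $d\times d$ matrix $G$ satisfies $\Pr(\|G\|\le c_0\sqrt d)\ge1/2$. For every symmetric measurable set $\mathcal B$ and Hermitian $A$, we have $\Pr(G\in A+\mathcal B)\ge e^{-\|A\|_F^2/2}\Pr(G\in\mathcal B)$.

**(P3)** The unit ball of an $r$-dimensional normed space contains at most $(1+2/\beta)^r$ points with pairwise distances greater than $\beta$.

**(P4)** (Meckes and Meckes, 2013.) Let $U$ be a Haar unitary of size $D$, and let $f$ be $\lambda$-Lipschitz in the Frobenius norm with $\mathbb Ef(U)=0$. Then $\Pr(|f(U)|\ge x)\le2e^{-cDx^2/\lambda^2}$. After decreasing $c$, this gives $\mathbb E\exp(cDf(U)^2/\lambda^2)\le2$.

**(P5)** Let $Y$ be a bounded random traceless Hermitian matrix of size $D\ge2$, whose law is invariant under unitary conjugation. By Schur's lemma, $\mathbb EY=0$ and, for traceless Hermitian $A$,
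$$\mathbb E\big[\operatorname{Tr}(AY)\,Y\big]=\frac{\mathbb E\|Y\|_F^2}{D^2-1}\,A.$$
Consequently, $\mathbb E(\operatorname{Tr}AY)^2\le\|A\|_F^2\,\mathbb E\|Y\|_F^2/(D^2-1)$ for every Hermitian $A$.

## Appendix B. Omitted proofs

*Proof of Lemma 1.* The function $u(\cdot)$ is the inverse of an increasing convex function, capped at $1$. Hence $u$ and $F$ are concave, and $F(0)=0$.

Put $p=1/K$ and $u=pe^s\in[p,1)$. Using $\ln\frac{1-p}{1-u}\ge\frac{u-p}{1-p}$ and $u-p\ge ps$, we get
$$\frac{d}{ds}\mathrm{kl}(u\|p)=u\Big(s+\ln\frac{1-p}{1-u}\Big)\ge p\Big(s+\frac{ps}{1-p}\Big)=\frac s{K-1}.$$
Thus $\mathrm{kl}(u\|p)\ge s^2/(2(K-1))$, and by continuity this also holds at $u=1$. Taking $u=u(\delta)$ gives $F(\delta)=Ts\le\sqrt{2(K-1)T\delta}$. This argument is valid for every real $K>1$.

If $K\delta/T\to0$, the bound just proved shows that $u(\delta)=(1+x)/K$ with $x\to0$. The second derivative of $\mathrm{kl}(\cdot\|p)$ on $[p,u(\delta)]$ is $(1+O(x))K^2/(K-1)$. So $\delta/T=(1+O(x))\,x^2/(2(K-1))$, while $F(\delta)=(1+O(x))\,Tx$. ∎

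*Proof of Lemma 5.* The Gibbs inequality for $H_{T+1}=\ln\rho_1+\sum_tG_t$ gives
$$\sum_t\operatorname{Tr}(\rho G_t)-S(\rho\|\rho_1)\le\ln\operatorname{Tr}e^{H_{T+1}}.$$
Golden–Thompson gives $\operatorname{Tr}e^{H_{t+1}}\le\operatorname{Tr}(\rho_te^{G_t})\operatorname{Tr}e^{H_t}$, and $\operatorname{Tr}e^{H_1}=1$. ∎

*Proof of Theorem 3.* The upper bound is Theorem 2, and the asymptotic statement follows from the displayed inequalities and Lemma 1.

For the lower bound, put $M=(2KT)^5$ and $\delta=\ln(d/M)$. Since $\mathcal R_{\rm diag}\ge0$, we may assume $\delta\ge0$. By concavity, $F(\delta)\ge(\delta/\ln d)F(\ln d)$. It therefore suffices to prove $\mathcal R_{\rm diag}\ge F(\delta)-1$. Write $u=u(\delta)$.

*A binomial estimate.* Let $N\sim\mathrm{Bin}(T,1/K)$ and $j=\lceil Tu\rceil\in[1,T]$. We claim that
$$\Pr(N\ge j)\ge\frac{e^{-\delta}}{(T+1)KT}.\tag{2}$$
First note that
$$\frac{\Pr(N=j)}{\Pr(N=j-1)}=\frac{T-j+1}{j(K-1)}\ge\frac1{KT}.$$
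If $j-1\ge T/K$, the method of types gives
$$\Pr(N=j-1)\ge\frac{e^{-T\,\mathrm{kl}((j-1)/T\,\|\,1/K)}}{T+1}\ge\frac{e^{-\delta}}{T+1}.$$
Otherwise, the mode $\lfloor(T+1)/K\rfloor$ is at least $j-1$ and has probability at least $1/(T+1)$. In both cases (2) follows.

*The comparator.* In each round, every expert puts all its mass on an independent uniform letter. The outcome $y_t$ is also independent and uniform. Call an expert *good* if it is correct in at least $j$ rounds. The number $J$ of good experts is binomial, and by (2) its mean is $\mu\ge M/(2KT^2)$. Chebyshev's inequality gives $\Pr(J<\mu/2)\le4/\mu$.

Condition on the set of good experts, and suppose $J\ge\mu/2$. Their patterns of correct rounds are i.i.d., and each pattern is exchangeable in time. So in a given round each good expert is correct with the same probability $v\ge u\ge1/K$. By Chebyshev's inequality, the fraction that are correct in that round is below $v(1-\frac1{2T})$ with probability at most $4T^2/(vJ)\le8KT^2/\mu$.

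A union bound gives total failure probability at most
$$\frac{4+8KT^3}\mu\le\frac{20K^2T^5}M<\frac1{10}.$$
Outside this event, the uniform mixture of the good experts has likelihood at least $u^T(1-\frac1{2T})^T\ge u^T/2$.

*The learner.* Every learner has $\mathbb E\prod_tKq_t(y_t)=1$. By Markov's inequality, $\prod_tq_t(y_t)\le\frac54K^{-T}$ with probability at least $1/5$. So both bounds hold on some sequence. On that sequence the regret is at least $T\ln(Ku)-\ln\frac52\ge F(\delta)-1$. ∎

## Appendix C. Minimax rates at all horizons

This appendix proves Theorems 4 and 9.

### C.1 Upper bounds

For $\beta\ge1$, the next lemma is essentially the entropy net of Dadush et al. (2022). We give a direct proof that covers all scales. Its counting step is the usual proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

**Lemma 12.** *For every $\beta>0$ there is a set $\mathcal N$ of positive definite states such that $\min_{\sigma\in\mathcal N}S(\rho\|\sigma)\le2\ln(1+\beta)$ for all states $\rho$. Its size satisfies*
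$$\ln|\mathcal N|\le\begin{cases}C(1+d^2/\beta^2)&\text{if }\beta\ge1,\\ Cd^2\ln(e/\beta)&\text{if }\beta\le1.\end{cases}$$

*Proof.* Let $\mathcal A$ be a maximal subset of the Hermitian Frobenius unit ball whose pairwise operator-norm distances exceed $\beta/\sqrt d$. The operator-norm balls of radius $c_0\sqrt d$ around the points $(2c_0d/\beta)A$, for $A\in\mathcal A$, are disjoint. By (P2), each has Gaussian measure at least $\frac12\exp(-2c_0^2d^2/\beta^2)$. Hence $|\mathcal A|\le2\exp(2c_0^2d^2/\beta^2)$.

For $\beta\le1$, first use the case $\beta=1$ to cover the Frobenius ball by $e^{Cd^2}$ operator-norm balls of radius $1/\sqrt d$. By (P3), each contains at most $(1+2/\beta)^{d^2}$ points of $\mathcal A$. This proves both size bounds.

Given $\rho$, write $\rho^{1/2}=A+\Delta$ with $A\in\mathcal A$ and $\|\Delta\|\le\beta/\sqrt d$. Since $(\beta^{1/2}A-\beta^{-1/2}\Delta)^2\succeq0$,
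$$\rho\preceq(1+\beta)A^2+(1+\beta^{-1})\Delta^2\preceq(1+\beta)\Big(A^2+\frac\beta dI\Big)=:M_A.$$
We have $\operatorname{Tr}M_A\le(1+\beta)^2$. By (P1), the set $\mathcal N=\{M_A/\operatorname{Tr}M_A:A\in\mathcal A\}$ has the required property. ∎

*Log loss.* Run one copy of EQUIP from each $\sigma\in\mathcal N$, with $\delta=2\ln(1+\beta)$. Combine the copies by a uniform Bayes mixture. By Theorem 2 and Lemma 1, the regret is at most
$$\ln|\mathcal N|+2\sqrt{KT\ln(1+\beta)}.$$
Choose $\beta=d^4/(KT)$. If $\beta\ge1$, then $d^2/\beta^2\le d^2/\sqrt\beta=\sqrt{KT}$. If $\beta\le1$, the second term is at most $2\sqrt{KT\beta}=2d^2$. In both cases the total is at most $C\Psi$.

*Squared loss.* Start from $\sigma\in\mathcal N$, predict $z_t=\operatorname{Tr}(\rho_tE_t)$, and update with $G_t=-2\eta(z_t-b_t)E_t$. The spectrum of $G_t$ lies in an interval of length $2\eta$. Hoeffding's lemma therefore gives $\ln\operatorname{Tr}(\rho_te^{G_t})\le\operatorname{Tr}(\rho_tG_t)+\eta^2/2$.

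By Lemma 5 and convexity, the regret against any $\rho$ with $S(\rho\|\sigma)\le\delta$ is at most $\delta/\eta+\eta T/2$. The best $\eta$ makes this $\sqrt{2T\delta}$. The squared loss on $[0,1]$ is $\frac12$-exp-concave, so averaging the copies' states with exponential weights adds at most $2\ln|\mathcal N|$. The same choice of $\beta$ gives a proper learner with regret at most $C\Psi(d,2,T)$. The regret is also trivially at most $T$.

### C.2 Nested random subspaces

In the construction below, nature halves a subspace $L$ times. Each time it keeps the half that best explains the outcomes just observed. The later halvings are uniformly random, so they preserve the earlier gains in expectation and add little variance.

**Lemma 13.** *Let $d$ and $K$ be powers of two. Let $L\ge1$ and $m\ge K$ be integers with $s:=d\,2^{-L}\ge K/2$. There are a random sequence of $Lm$ measurements and outcomes, and a random state $\rho$, with the following properties.*

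1. *$\operatorname{Tr}E_{t,y}=d/K$ for all $t$ and $y$.*
2. *Each $y_t$ is uniform given the earlier rounds and the current measurement.*
3. *The variables $\xi_t=K\operatorname{Tr}(\rho E_{t,y_t})-1$ satisfy*
$$\sum_t\mathbb E\xi_t\ge\frac L4\sqrt{m(K-1)},\qquad\sum_t\mathbb E\xi_t^2\le CK\Big(L+\frac m{s^2}\Big).$$

*Proof.* Write $P_V$ for the projector onto a subspace $V$, and put $k=K-1$ and $V_0=\mathbb C^d$. There are $L$ phases of $m$ rounds each.

In phase $\ell$, let $V=V_{\ell-1}$ and $D=\dim V=s\,2^{L-\ell+1}$. This is a multiple of $K$. In each round, draw a fresh Haar-random decomposition of $P_V$ into orthogonal projectors $P_{t,1},\dots,P_{t,K}$ of rank $D/K$. Set
$$E_{t,y}=P_{t,y}+(I-P_V)/K,$$
and draw $y_t$ uniformly. Properties 1 and 2 hold by construction. Define
$$X_t=KE_{t,y_t}-I=KP_{t,y_t}-P_V,\qquad W=\sum_{t\text{ in phase }\ell}X_t.$$

Let $V_\ell\subset V$ be spanned by eigenvectors for the $D/2$ largest eigenvalues of $W$ on $V$. Break ties by choosing Haar-random bases of the eigenspaces. Put $\tau_\ell=P_{V_\ell}/\dim V_\ell$ and $\rho=\tau_L$. Then $\xi_t=\operatorname{Tr}(\rho X_t)$.

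Given the earlier phases, the $X_t$ of phase $\ell$ are i.i.d. and unitarily invariant on $V$. Their eigenvalues are $k$, with multiplicity $D/K$, and $-1$. Hence
$$\mathbb EX_t=0,\qquad\|X_t\|_F^2=kD,\qquad\mathbb EX_t^2=kP_V,\qquad\operatorname{Tr}X_t^4\le k^3D.$$

*Effect of the later phases.* Condition on the history $\mathcal F_\ell$ up to and including the choice of $V_\ell$. The rest of the construction is unitarily covariant on $V_\ell$. So $Y=\rho-\tau_\ell$ is traceless and unitarily invariant on $V_\ell$, and $\|Y\|_F^2\le1/s$.

If $\ell=L$, then $Y=0$. Otherwise $D\ge4$, so $(D/2)^2-1\ge3D^2/16$. Applying (P5) to the compression of $X_t$ to $V_\ell$ gives, for $t$ in phase $\ell$,
$$\mathbb E[\xi_t\mid\mathcal F_\ell]=\operatorname{Tr}(\tau_\ell X_t),\qquad\mathbb E[\xi_t^2\mid\mathcal F_\ell]\le\big(\operatorname{Tr}\tau_\ell X_t\big)^2+\frac{16k}{3sD}.\tag{3}$$

*First moment.* We have $\mathbb E\operatorname{Tr}W^2=mkD$. In the expansion of $\mathbb E\operatorname{Tr}W^4$, every term in which some index appears exactly once vanishes. Using $\operatorname{Tr}(XX'XX')\le\operatorname{Tr}(X^2X'^2)$ and $m\ge k$, we obtain
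$$\mathbb E\operatorname{Tr}W^4\le mk^3D+3m^2k^2D\le4m^2k^2D.$$
Hölder's inequality now gives
$$\mathbb E\operatorname{Tr}|W|\ge\frac{(\mathbb E\operatorname{Tr}W^2)^{3/2}}{(\mathbb E\operatorname{Tr}W^4)^{1/2}}\ge\frac D2\sqrt{mk}.$$

The top $D/2$ eigenvalues of the traceless matrix $W$ sum to at least $\frac14\operatorname{Tr}|W|$. Indeed, if they are all nonnegative, they carry at least half of the positive part, whose trace is $\frac12\operatorname{Tr}|W|$. Otherwise the bottom $D/2$ eigenvalues are all negative, and the same argument applies to $-W$.

It follows that $\mathbb E\operatorname{Tr}(\tau_\ell W)\ge\frac14\sqrt{mk}$. Summing over the phases and using (3) proves the first bound.

*Second moment.* For a traceless Hermitian $A$ on $V$ with $\|A\|\le1$, let $f_t(A)=\operatorname{Tr}(AX_t)/D$. Then $\operatorname{Tr}(\tau_\ell X_t)=f_t(2P_{V_\ell}-P_V)$.

For fixed $A$, the variable $f_t(A)$ has the law of $\frac KD\operatorname{Tr}(AU\Pi U^*)$, where $U$ is Haar and $\Pi$ is a fixed projector of rank $D/K$. This function of $U$ has mean zero. It is $2\sqrt{K/D}$-Lipschitz, because the trace norm of $U\Pi U^*-U'\Pi U'^*$ is at most $2\sqrt{D/K}\,\|U-U'\|_F$. By (P4),
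$$\mathbb E\exp\big(cD^2f_t(A)^2/K\big)\le2.$$

By (P3), the set of admissible $A$ has a $\frac12$-net of size at most $5^{D^2}$. The supremum of the seminorm $(\sum_tf_t(A)^2)^{1/2}$ is at most twice its maximum on the net. Bounding the exponential of this maximum by a sum, and using independence and Jensen's inequality, we get
$$\mathbb E\sum_{t\text{ in phase }\ell}\big(\operatorname{Tr}\tau_\ell X_t\big)^2\le\frac{4K}{cD^2}\big(m\ln2+D^2\ln5\big).$$
Over the $L$ phases, $\sum D^{-1}\le1/s$ and $\sum D^{-2}\le1/s^2$. Together with (3), this proves the second bound. ∎

### C.3 Lower bounds

We prove two bounds for $2\le K\le d$ and $T\ge K$. They apply to the log loss, and to the squared loss with $K=2$.

**(a)** If $KT\le d^4$, the minimax regret is at least $c\min\{T,\sqrt{KT\Lambda}\}$, where
$$\Lambda=\ln\Big(e\min\Big\{\frac dK,\frac{d^4}{KT}\Big\}\Big).$$

**(b)** If $KT\ge d^4$, it is at least $c\,d^2\ln(eKT/d^4)$.

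These imply the lower bounds in Theorems 4 and 9. In case (a), $\Lambda\ge\frac\varepsilon4\ln\frac{ed^4}{KT}$ when $K\le d^{1-\varepsilon}$, and $\Lambda\ge\frac14\ln\frac{ed^4}{KT}$ when $K=2$. Also, $\Psi\le CT$ in that case when $T\ge K\ln d$.

The minimax regret is nondecreasing in $d$, $K$ and $T$. Nature can extend a measurement to a larger space, add zero operators, or add rounds with $E_{t,y}=I/K$ and uniform outcomes. Rounding $d$ and $K$ down to powers of two changes the claimed bound by a bounded factor. We therefore assume that both are powers of two. For the squared loss we use $E_t=E_{t,1}$ and $b_t=\mathbb 1\{y_t=1\}$.

*Proof of (a).* Set
$$M=\max\{K,(KT)^{1/4}\},\quad L_0=1+\lfloor\log_2(d/M)\rfloor,\quad L=\min\{L_0,\lfloor T/K\rfloor\},\quad m=\lfloor T/L\rfloor.$$
Then $L_0\ge\Lambda/4$, $m\ge\max\{K,T/(2L)\}$ and $s=d\,2^{-L}\ge M/2$. Use Lemma 13 for the first $Lm$ rounds, and fill the remaining rounds as above. Since $KL\le T$ and $s^2\ge\sqrt{KT}/4$,
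$$\sum_t\mathbb E\xi_t\ge\tfrac18\sqrt{KTL},\qquad\sum_t\mathbb E\xi_t^2\le C\sqrt{KTL}.$$

For $\lambda\in(0,\frac12]$, the state $\lambda\rho+(1-\lambda)I/d$ gives probability $(1+\lambda\xi_t)/K$ to $y_t$.

Under the log loss, the learner's expected loss is at least $\ln K$ per round. Since $\xi_t\ge-1$ and $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, its expected regret is at least $\sum_t\mathbb E(\lambda\xi_t-\lambda^2\xi_t^2)$.

Under the squared loss, the learner's expected loss is at least $1/4$ per round, and the comparator loses $(1-\lambda\xi_t)^2/4$. The expected regret is therefore at least $\sum_t\mathbb E(\lambda\xi_t/2-\lambda^2\xi_t^2/4)$.

For a small absolute constant $\lambda$, both quantities are at least $c\sqrt{KTL}$. This proves (a). ∎

*Proof of (b).* Let $r=d^2-1$. Draw $\Theta$ uniformly from the traceless Hermitian matrices with $\|\Theta\|\le\frac12$, and put $\rho=(I+\Theta)/d$. Each measurement is an independent Haar-random decomposition of $I$ into $K$ projectors of equal rank. The outcome $y$ is drawn with probability $\operatorname{Tr}(\rho E_{t,y})$. Let $\mathcal I$ be the mutual information between $\Theta$ and the whole transcript.

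*The regret is at least $\frac3{16}\mathcal I$.* Let $\pi_t$ be the true distribution of $y_t$. Let $\bar\pi_t$ be its conditional mean given the learner's observations. The measurements are independent of $\Theta$, so the chain rule gives $\mathcal I=\sum_t\mathbb E\,\mathrm{KL}(\pi_t\|\bar\pi_t)$.

Under the log loss, the expected regret against $\rho$ is $\sum_t\mathbb E\,\mathrm{KL}(\pi_t\|q_t)\ge\mathcal I$. Under the squared loss, it is at least $\sum_t\mathbb E(\pi_t(1)-\bar\pi_t(1))^2$. This is at least $\frac3{16}\mathcal I$, because $\bar\pi_t(1)\in[\frac14,\frac34]$ and $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$.

*The conditional entropy of $\Theta$.* Given $\Theta$, the matrices $X_t=KE_{t,y_t}-I$ are i.i.d. Their density with respect to the unitarily invariant law is $1+\operatorname{Tr}(\Theta X_t)/d$, and $\|X_t\|_F^2=(K-1)d$. By (P5), $\mathbb E[X_t\mid\Theta]=(K-1)\Theta/r$. Thus the estimator $\hat\Theta=\frac r{(K-1)T}\sum_tX_t$ is unbiased, and
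$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le\frac{r^2d}{(K-1)T}.$$
The Gaussian maximizes entropy for a given second moment. So the differential entropy of $\Theta$ given the transcript is at most $\frac r2\ln\frac{2\pi e\,rd}{(K-1)T}$.

*The prior entropy of $\Theta$.* The traceless part of the Gaussian matrix in (P2) has density at most $(2\pi)^{-r/2}$. Its operator norm is at most $2c_0\sqrt d$ with probability at least $1/2$. Hence the traceless operator-norm ball of that radius has volume at least $\frac12(2\pi)^{r/2}\ge1$. By scaling, the entropy of $\Theta$ is at least $-r\ln(4c_0\sqrt d)$.

Subtracting the two entropies gives
$$\mathcal I\ge\frac r2\ln\frac{cKT}{d^4}.$$
This proves (b) when $KT/d^4$ exceeds a sufficiently large constant. In the remaining range, (a) at horizon $d^4/K$ and monotonicity in $T$ give regret at least $c\,d^2$, which suffices. ∎
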